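# The Price of the Middle Bucket in PAC Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active inverse reinforcement learning (IRL) seeks a reliable apprentice policy from few expert demonstrations. The PAC-EIG acquisition function of Bajgar et al. (2025) sorts the apprentice's immediate regrets into three buckets (zero, small, large) and requests the demonstration most informative about the bucket labels. It reaches an $(\epsilon,\delta)$-probably-approximately-correct (PAC) policy in $O(1/\delta)$ expected queries, by a proof that relies on the middle bucket. We ask what that bucket costs, and determine the worst-case dependence on $\delta$ for every finite set of bucket boundaries. Exactly four behaviours occur: $\Theta(\log^2(1/\delta))$, $\Theta(1/\delta)$, $\Theta(1/\delta^2)$, and failure to terminate. PAC-EIG is of the second kind. Merging its two lower buckets moves it to the first, and reduces the dependence on the number of states from quadratic to nearly linear. No fixed information target, including the reward itself, matches this improvement. The separation persists under a fixed Gaussian prior.

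## 1 Introduction

An autonomous system that learns from people should reach high confidence without using much of their time. Bayesian active IRL approaches this by requesting the demonstration with the largest expected information gain (EIG). The designer must then decide what the information should be about.

Bajgar et al. (2025) proposed a target that labels the apprentice's actions as correct, approximately correct, or incorrect. Their bound on the expected number of demonstrations is proportional to $1/\delta$, which is expensive when failures must be rare. They also considered a two-bucket target that only distinguishes acceptable from unacceptable regret. They set it aside because their argument uses the middle bucket to separate the expert's action distributions (their Appendix C.5).

We show that this separation holds without the middle bucket, and that the bucket is itself responsible for the $1/\delta$ rate. Its boundary at zero makes the learner spend queries deciding between nearly tied actions, either of which would have been acceptable.

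Our contributions are as follows:

1. We find the worst-case order in $\delta$ of greedy EIG for every finite set of bucket boundaries.
2. We prove that the two-bucket rule needs $O(S\log^2(S/\delta))$ queries on $S$ states, for any prior and with the other parameters fixed. The squared logarithm is necessary.
3. We show that PAC-EIG needs $\Omega(S^2/\delta)$ queries in the worst case, so its published bound is tight in $S$ and $\delta$.
4. We show that every non-constant fixed target needs $\Omega(1/\delta)$ queries on some two-state instance.
5. We prove a polynomial lower bound for PAC-EIG and its occupancy-weighted variant under independent Gaussian rewards.

## 2 Task formulation

We use the model of Bajgar et al. (2025). A Markov decision process (MDP) has $S$ states, $A\ge2$ actions, known transitions, an initial distribution $\rho$, and a discount $\gamma\in(0,1)$. The reward $r$ is drawn from a known prior. The expert follows
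$$\pi^E_r(a\mid s)\propto\exp(\beta Q_r^*(s,a))$$
with known $\beta>0$. A query names a state and returns an expert trajectory $\tau$ of $L\ge1$ state-action pairs starting there. The data after $n$ queries are $\mathcal D_n$.

The regret of a deterministic policy is $R_r^\pi=\mathbb E_{s\sim\rho}[V_r^*(s)-V_r^\pi(s)]$. The policy *fails* if $R_r^\pi\ge\epsilon$, and it is *PAC* if its posterior probability of failing is at most $\delta$. We study $\mathbb E N$, where $N$ is the first time at which some deterministic policy is PAC. The expectation is over both the reward and the demonstrations.

During learning, the apprentice $\pi_n$ takes in each state an action with the highest posterior probability of being optimal. Our upper bounds also hold for the first time at which $\pi_n$ itself is PAC.

**Notation.** We write
$$\eta=(1-\gamma)\epsilon,\qquad \kappa=\beta\eta,\qquad \lambda_t=1-e^{-\beta t}.$$
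The immediate regret of $a$ relative to $b$ is $\Delta(s,a,b)=\max\{0,Q_r^*(s,b)-Q_r^*(s,a)\}$. A subscript $n$ on $\mathbb P$, $\mathbb E$, entropy $H$, or mutual information $I$ means conditioning on the observed $\mathcal D_n$. Logarithms are natural.

## 3 Related work

### 3.1 Active IRL

Lopes et al. (2009) and Brown et al. (2018) introduced acquisition functions based on policy entropy and value-at-risk. Metelli et al. (2021) and Lindner et al. (2022) gave guarantees for optimal experts.

The closest work is Bajgar et al. (2025), whose Corollary 1 gives
$$\mathbb EN=O\!\left(\frac{S^2A^7}{\delta\lambda_\eta^2}\right)\tag{1}$$
for PAC-EIG. We reuse their apprentice, their reduction to immediate regret, and their use of Pinsker's inequality. Later work applies reward information gain beyond tabular problems (Bajgar et al., 2026) and selects environments to learn transferable rewards (Villin et al., 2026). We know of no earlier improvement of (1) for greedy EIG in this model, nor of a matching lower bound.

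### 3.2 Greedy information gain

Chen et al. (2015) show that greedy EIG collects nearly maximal information under a separability condition on the noise. Golovin et al. (2010) and Chen et al. (2017) give examples where it is inefficient for reaching a decision. They design other objectives with approximation guarantees, as do Javdani et al. (2014) for overlapping decision regions. The information targets in these analyses are fixed in advance, whereas ours changes with the apprentice.

### 3.3 Other settings

Jang et al. (2024) show that near-ties dominate the expected cost of exact best-arm identification under Gaussian priors. Section 6 builds on this observation, although here the task does not require near-ties to be resolved. Slow posterior convergence is also known for expected improvement (see Qin et al., 2017). Wilson (2024) studies posterior $(\epsilon,\delta)$ stopping in Bayesian optimization. Pelissier (2026) separates certifying a decision from identifying an outcome on search graphs.

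## 4 Method

Let $C\subset[0,\infty)$ be a set of $K\ge1$ *cuts*, with $K$ finite. Define
$$\phi_C(0)=0,\qquad \phi_C(x)=|\{c\in C:c\le x\}|\quad(x>0).$$
Thus a cut at zero gives exact optimality a bucket of its own.

The *labels* are $Z_{s,a,b}=\phi_C(\Delta(s,a,b))$ for $a\ne b$, and $Z$ is the vector of all labels. The *active* labels are $Z^{\pi_n}=(Z_{s,\pi_n(s),b})_{s,b}$. The rule with cuts $C$ queries a state maximizing the *score*
$$\alpha_n^C(s)=I_n(\tau;Z^{\pi_n}\mid s).$$

PAC-EIG is the case $C=\{0,\eta\}$, and the *two-bucket rule* is $C=\{\eta\}$. Reward-EIG uses the target $r$ in place of $Z^{\pi_n}$. We assume that scores are computed exactly. All our bounds hold however ties between queries or apprentice actions are broken.

## 5 Producing a PAC policy

The analysis rests on three observations, which are made precise in the appendices.

1. An unacceptable regret of posterior probability $u$ always offers information of order $u$. No middle bucket is needed for this.
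2. Labels that are each nonzero with probability at most $u$ can supply only $O(u\log(e/u))$ information per label over the entire run, even if the active labels keep changing. With two buckets, each scale of $u$ therefore lasts only logarithmically many queries.
3. With a cut at zero, a near-tie of size $\xi$ offers information of order $\xi^2$ for about $\xi^{-2}$ queries. For $\xi^2$ of order $\delta$, it outbids a real failure of probability $2\delta$ throughout that time.

### 5.1 The four rates

**Theorem 1.** *Fix $S\ge3$, $A\ge2$, $L,\beta,\gamma,\epsilon$ and $C$. Let $W_C(\delta)$ be the supremum of $\mathbb EN$ over all priors and all MDPs with at most $S$ states and $A$ actions. As $\delta\to0$, its order is as follows.*

| | some cut in $(0,\eta]$ | no cut in $(0,\eta]$ |
|---|---|---|
| $0\notin C$ | $\Theta(\log^2(1/\delta))$ | $\infty$ |
| $0\in C$ | $\Theta(1/\delta)$ | $\Theta(1/\delta^2)$ |

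The rate depends on where the cuts lie and not on how many there are. For example, Appendix C.5 of Bajgar et al. describes three buckets with a boundary at half the tolerance, unlike their main definition. The corresponding set $\{\eta/2,\eta\}$ is in the fast class.

The next two theorems give the dependence on the other parameters.

**Theorem 2.** *Suppose $t=\min C\in(0,\eta]$. Let $M$ be the smaller of $SA^2$ and the number of values of $Z$ with positive prior probability. For every MDP, prior, $L$ and $\delta\in(0,1)$,*
$$\mathbb EN\le\frac{6MA^4}{\lambda_t^2}\log^2\frac{eKSA}{\delta}.$$

For the two-bucket rule, this replaces $S^2A^7/\delta$ in (1) by $SA^6\log^2(eSA/\delta)$. If the prior allows only a bounded number of label configurations, the dependence on $S$ is polylogarithmic.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for $L=1$, $S\ge3$, $\kappa\le1$ and $\delta\le e^{-32}$. For each rule below, some MDP with $S$ states and two actions, with a finitely supported prior, has*
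$$\mathbb EN\ge \frac{cS}{\kappa^2}\log^2\frac1\delta\quad\text{(two-bucket rule)},\qquad
\mathbb EN\ge\frac c\delta\Big(S^2+\frac S{\kappa^2}\Big)\quad\text{(PAC-EIG)}.$$

Since $\lambda_\eta\ge\kappa/2$ for $\kappa\le1$, the first bound matches Theorem 2 up to an absolute constant when $A=2$ and $\delta\le1/S$.

### 5.2 Fixed targets

One might hope to obtain the fast rate from a well-chosen target that does not depend on the apprentice. This is impossible already with two states.

Call an MDP *absorbing* if its actions are $+$ and $-$ and both leave every state unchanged. Its *gaps* are $x_s=r(s,+)-r(s,-)$. They determine both the expert's behaviour and all regrets.

**Theorem 4.** *Fix $L,\beta,\gamma,\epsilon$, and consider the two-state absorbing MDP with uniform $\rho$. Let $\psi:\mathbb R^2\to\mathbb R^d$ be measurable and non-constant. There is $c>0$ such that, for every sufficiently small $\delta$, greedy EIG about $\psi(x_1,x_2)$ has $\mathbb EN\ge c/\delta$ for some prior.*

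*Reward-EIG attains this rate up to a logarithm: on every fixed MDP it has $\mathbb EN=O(\delta^{-1}\log(1/\delta))$, uniformly over priors.*

## 6 A Gaussian example

The priors in the lower bounds above depend on $\delta$. A polynomial slowdown also occurs for a single prior of the kind used in practice.

**Theorem 5.** *Take the two-state absorbing MDP with uniform $\rho$, $L=1$, and independent $\mathcal N(0,\sigma^2)$ rewards, where $\sigma>0$. If $0\in C$, then as $\delta\to0$,*
$$\mathbb EN\ge\delta^{-\theta+o(1)},\qquad \theta=\frac{\log2}{2\log(1+e^{2\kappa})}.$$

For the values $\eta=0.01$ and $\beta\in\{2,4\}$ used by Bajgar et al., $\theta>0.47$. On the same instance, the two-bucket rule needs $O(\log^2(1/\delta))$ queries.

The theorem also covers their occupancy-weighted rule, $\nu$PAC-EIG. Both states have occupancy $1/(2(1-\gamma))$ under every policy, so that rule has $C=\{0,2(1-\gamma)\eta\}$ here.

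## 7 Discussion and conclusion

The design recommendation is to put the lowest cut at the tolerance and to have no cut at zero. This small change to PAC-EIG turns a polynomial dependence on $1/\delta$ into a polylogarithmic one. It also retains the prior-entropy guarantee of Bajgar et al., up to a constant (see (7)).

Our lower bounds concern acquisition functions, and are not limits on all learners. Querying every state in turn achieves $O(\log(1/\delta))$ by a standard concentration argument (cf. Even-Dar et al., 2006), although it pays for every state even when the prior makes most of them irrelevant. Theorem 1 shows that the best discretizations lose exactly one logarithm in $\delta$ against this benchmark.

We have not run experiments, analysed Monte Carlo estimates of the scores, or optimized the dependence on $A$. The Gaussian bound is driven by rare near-ties, so it concerns the mean and not a typical run.

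# Supplementary materials

Besides data processing, we use two standard facts. First, for any distribution $\nu$,
$$I(Y;X)\le\mathbb E\,\mathrm{KL}(P_{Y|X}\|\nu),\tag{2}$$
with equality for $\nu=P_Y$. Second, Pinsker's inequality gives $\mathrm{KL}(\mu\|\nu)\ge\frac12(\mathbb E_\mu f-\mathbb E_\nu f)^2$ whenever $|f|\le1$. Applied to a joint law and the product of its marginals, it yields
$$I(Y;X)\ge\tfrac12\operatorname{Cov}(f(Y),\mathbf 1_B)^2\tag{3}$$
for every event $B$ determined by $X$. Below, $Y$ denotes the first action of a demonstration.

## A Failure modes

All our examples are absorbing MDPs. In these, $Q^*(s,+)-Q^*(s,-)=x_s$, and a policy fails exactly when its $\rho$-average immediate regret is at least $\eta$.

A query at $s$ returns $L$ independent signs with mean $y_s=\tanh(\beta x_s/2)$, which we call the *bias*. The law $P_x$ of one sign at gap $x$ satisfies
$$\mathrm{KL}(P_x\|P_{x'})\le\min\big\{\beta^2(x-x')^2/8,\ \log(1+e^{\beta|x'|})\big\}.\tag{4}$$
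The first bound holds because $\log(1+e^z)$ has second derivative at most $1/4$. The second holds because each outcome has $P_{x'}$-probability at least $1/(1+e^{\beta|x'|})$. We regard the successive answers at each state as drawn in advance.

### A.1 Critical blocks and decoys

We divide the states into blocks whose gap vectors are independent under the prior. They stay independent under the posterior, so a state's score is its information about the active labels in its own block.

- A block is *critical at level $g$* if, until it is first queried, no policy is PAC and all its scores are at most $g$.
- A block is a *$(g,m)$-decoy* if, on an event of probability at least $1/2$, it has a score above $g$ whenever it has received fewer than $m$ queries.

On that event, the decoy must receive at least $m$ queries before the critical block receives any. One critical block and $d$ decoys therefore give
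$$\mathbb EN\ge dm/2.\tag{5}$$

**Lemma 1 (a rare failure).** *For $\delta<1/3$, $k\ge1$ and any $C$, there is a block of $k$ states that is critical at level $(2\delta L/k)\,\mathrm{KL}(P_{-k\eta}\|P_{2\eta})$. For $k=1$, it is critical at level $g_1=3\delta L\kappa^2$.*

*Proof.* Let $\rho$ be uniform on the block. With probability $1-2\delta$, all gaps are $2\eta$. Otherwise, the gap of one uniformly chosen state is changed to $-k\eta$.

A policy that takes $-$ on at least half the block fails with probability at least $1-2\delta>\delta$. Any other policy takes $+$ on more than half the block. It fails whenever one of those states is changed, which has probability greater than $\delta$.

The score bound is (2) with $X=x_s$ and $\nu=P_{2\eta}^{\otimes L}$. For $k=1$, apply (4). ∎

**Lemma 2 (a near-tie).** *Suppose a state has bias $y_0\pm\xi$ with equal probabilities, independently of the other gaps. With probability at least $1/2$, both posterior weights stay in $[1/4,3/4]$ as long as the state has received at most $(1-y_0^2)/(16L\xi^2)$ queries.*

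*If $0\in C$ and $0<g<1/16$, there is a one-state $(g,1/(256Lg))$-decoy.*

*Proof.* Let $w_k$ be the weight of $y_0+\xi$ after $k$ queries at the state. This is a martingale starting at $1/2$.

The $\chi^2$-divergence of a sign with bias $y_0\pm\xi$ from one with bias $y_0$ is $\xi^2/(1-y_0^2)$. By Pinsker's inequality, (2), and $\mathrm{KL}\le\chi^2$,
$$2\,\mathbb E(w_k-\tfrac12)^2\le I(\text{first $k$ answers};y_s)\le\frac{kL\xi^2}{1-y_0^2}.$$
Doob's maximal inequality gives $\mathbb P[\max_{j\le k}|w_j-\frac12|>\frac14]\le8kL\xi^2/(1-y_0^2)$, which proves the first claim.

For the second, take $y_0=0$ and $\xi=4\sqrt g$. Since $0\in C$, the active label determines the sign of $y_s$, whichever action the apprentice takes. While $w_k\in[1/4,3/4]$,
$$\operatorname{Cov}(Y,\mathbf 1\{y_s>0\})=2\xi w_k(1-w_k)\ge3\xi/8.$$
By (3), the score is at least $9\xi^2/128>g$. ∎

The next decoy explains the second logarithm. EIG favours a rare observation that would confirm a failure, although the absence of that observation rules the failure out only slowly.

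**Lemma 3 (a rare alarm).** *Suppose $C$ has a cut in $(0,\eta]$ and $\ell=\log(1/\delta)\ge\max\{7,32L\kappa^2\}$. Then there is a two-state $(g_1,\ell^2/(64L^2\kappa^2))$-decoy.*

*Proof.* Let $X$ be a bit with $\mathbb P[X=1]=\sqrt\delta$, and set $\omega=16L\kappa^2/\ell\le1/2$. State $s$ has gap $\eta$ if $X=0$ and $-\eta$ if $X=1$. Choose the gap of state $s'$ so that the expert plays $-$ with probability $\delta\omega$ if $X=0$, and with probability $\omega$ if $X=1$. The active label at $s$ determines $X$, so both scores equal information about $X$.

Suppose the posterior probability $u$ of $X=1$ lies in $[\delta,\sqrt\delta]$. By (2) and (4), the score of $s$ is at most $uL\kappa^2/2$. At $s'$, the predictive probability $v$ of $-$ is at most $2u\omega$. The score of $s'$ is therefore at least
$$u\,\mathrm{KL}(\mathrm{Ber}(\omega)\|\mathrm{Ber}(v))\ge u\omega\log\frac{\omega}{ev}\ge u\omega\log\frac1{2eu}\ge\frac{u\omega\ell}4=4uL\kappa^2.$$
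This exceeds both $g_1$ and the score of $s$. In particular, $s$ is not queried while $u\in[\delta,\sqrt\delta]$.

Let $m=\lfloor\ell/(4L\omega)\rfloor$. The first $m$ answers at $s'$ contain no $-$ with probability at least $1-\sqrt\delta-mL\delta\omega\ge1/2$. On this event, after $j\le m$ of those answers,
$$\sqrt\delta\ge u\ge\sqrt\delta\,(1-\omega)^{jL}\ge\sqrt\delta\,e^{-2\omega jL}\ge\delta.$$
The block is thus a $(g_1,m+1)$-decoy, and $m+1\ge\ell^2/(64L^2\kappa^2)$. ∎

### A.2 Proof of Theorem 3 and the lower bounds in Theorem 1

**A cut in $(0,\eta]$.** Combine Lemma 1 for $k=1$ with $\lfloor(S-1)/2\rfloor$ copies of Lemma 3. Give any remaining state a known gap. By (5),
$$\mathbb EN\ge\Big\lfloor\frac{S-1}2\Big\rfloor\frac{\log^2(1/\delta)}{128L^2\kappa^2}.$$
This proves the upper-left lower bound and the first part of Theorem 3.

**A cut at zero.** Combine Lemma 1 with $S-k$ copies of Lemma 2. For $k=1$, use the level $g_1$. For $k=\lfloor S/2\rfloor$ and $\kappa\le1$, (4) allows the level $5\delta L/k$. Provided these levels are below $1/16$, (5) gives, respectively,
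$$\mathbb EN\ge\frac{S-1}{1536L^2\kappa^2\delta},\qquad \mathbb EN\ge\frac{\lfloor S/2\rfloor\lceil S/2\rceil}{2560L^2\delta}.$$
The first proves the lower-left bound. The larger of the two proves the second part of Theorem 3.

**A cut at zero and none in $(0,\eta]$.** Concentrate $\rho$ on one state whose gap has a uniform sign. Independently of the sign, its magnitude is $\eta$ with probability $4\delta$, and $\zeta\in(0,\eta)$ otherwise. Each action fails with probability $2\delta$, and the active label depends only on the sign.

Let $U$ be uniform on $\{\pm\}^L$. As $\zeta\to0$, the law of an answer given the sign tends to $(1-4\delta)U+4\delta P_{\pm\eta}^{\otimes L}$. The $\chi^2$-divergence of this mixture from $U$ is at most $16\delta^2(2^L-1)$. By (2), the state is critical at level $2^{L+4}\delta^2$ for small enough $\zeta$. One decoy from Lemma 2 gives $\mathbb EN=\Omega(\delta^{-2})$.

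**No cut in $[0,\eta]$.** Concentrate $\rho$ on a state with gap $\pm\eta$, each with probability $1/2$. Its labels are constant, so its score is zero. Add an independent state with gap $\pm\min C$, again with equal probabilities. Its active label determines its gap, and its posterior never degenerates, so its score is always positive. The first state is never queried, and $N=\infty$ for $\delta<1/2$. ∎

### A.3 Proof of the lower bound in Theorem 4

A non-constant function on $\mathbb R^2$ is non-constant on some line parallel to an axis. By symmetry, suppose that $\psi(\cdot,b)$ takes different values at two gaps with biases $y'<y''$.

Divide $[y',y'']$ into $j$ equal intervals. One of them has endpoints $y_0\pm\xi$ at which the values of $\psi(\cdot,b)$ differ. Here $\xi=(y''-y')/(2j)$, and $1-y_0^2$ is bounded below independently of $j$.

Give state 1 the bias $y_0\pm\xi$ with equal probabilities. Independently, let $x_2$ equal $b$, $2\eta$ or $-2\eta$ with probabilities $1-4\delta$, $2\delta$ and $2\delta$. Until state 2 is queried, every policy fails with probability at least $2\delta$. By (2) with $\nu=P_b^{\otimes L}$, the score of state 2 is then at most $c_1\delta$, with $c_1>0$ independent of $\delta$ and $j$.

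Let $B$ be the event that $\psi(x_1,x_2)$ takes the value it has when $y_1=y_0+\xi$ and $x_2=b$. Its probability is at least $1-4\delta$ given the upper bias, and at most $4\delta$ given the lower bias. Suppose $\delta\le1/16$, state 2 is unqueried, and the upper bias has weight $w\in[1/4,3/4]$. Then at state 1,
$$\operatorname{Cov}(Y,\mathbf 1_B)\ge2\xi w(1-w)(1-8\delta)\ge3\xi/16.$$
By (3), the score of state 1 exceeds $\xi^2/64$.

For small $\delta$, choose $j$ so that $64c_1\delta\le\xi^2\le256c_1\delta$. By Lemma 2, state 1 is a $(c_1\delta,\Omega(1/\delta))$-decoy, and (5) applies. ∎

### A.4 Proof of Theorem 5

We construct one event on which the score of state 2 becomes small while no policy is yet PAC. We then construct an independent event on which state 1 looks tied for a long time.

**State 2.** Let $p=(1+y_2)/2$ and $q=1/(1+e^{2\kappa})$. Every policy taking $+$ at state 2 fails if $p\le q$. Every policy taking $-$ there fails if $p\ge1-q$. Put
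$$a_j=\mathbb E[p^j],\qquad d_j=\mathbb E[p^j\mathbf 1\{p\le q\}].$$
The law of $p$ is symmetric about $1/2$ and has full support. Hence $a_j^{1/j}\to1$ and $d_j^{1/j}\to q$.

Let $n$ be the largest index with $d_n>\delta$. Then $n\sim\log(1/\delta)/\log(1/q)$. The event $G_2$ that the first $n$ answers at state 2 are all $+$ has probability $a_n=\delta^{o(1)}$.

After $j\le n$ such answers, $\{p\le q\}$ has posterior probability $d_j/a_j\ge d_n>\delta$. By symmetry of the prior, $\{p\ge1-q\}$ has at least this probability. Thus no policy is PAC.

After exactly $n$ such answers, $\{p<1/2\}$ has posterior probability at most $v=2^{-n}/a_n=\delta^{2\theta+o(1)}$. The score of state 2 is at most the entropy of its active label, which is at most
$$v\log(eK/v)=\delta^{2\theta+o(1)}.\tag{6}$$

**State 1.** The density $f$ of $y_1$ is bounded on $(-1,1)$, because the gap has Gaussian tails. It is also bounded away from zero on $[-1/2,1/2]$. Below, $c$ and $c'$ are positive constants depending only on $f$.

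Let $D_k$ be the sum of the first $k$ answers at state 1. For large $m$, set $z=(\log m)^{1/4}$ and define
$$G_1=\{|D_k|\le z\sqrt k\ \text{ for all }1\le k\le m\}.$$
For fair signs, the maximal Hoeffding inequality on dyadic ranges of $k$ gives
$$\mathbb P_{\rm fair}[G_1^c]\le2(1+\log_2m)e^{-z^2/4}\to0.$$

Let $\Lambda_k(y)=\prod_{i\le k}(1+yY_i)$ be the likelihood ratio against fair signs. We have $\log(1+h)\ge h-h^2$ for $|h|\le1/2$, and $\log(1+h)\le h-h^2/4$ for $|h|<1$. Let $J$ be either of the intervals $\pm[1/(4\sqrt k),1/(2\sqrt k)]$. On $G_1$,
$$\int_J\Lambda_kf\ge\frac{c\,e^{-z/2}}{\sqrt k},\qquad
\int_{-1}^1\Lambda_kf\le\|f\|_\infty\int_{\mathbb R}e^{D_ky-ky^2/4}\,dy\le\frac{c'e^{z^2}}{\sqrt k}.$$
The first inequality, at $k=m$, gives
$$\mathbb P[G_1]=\mathbb E_{\rm fair}\Big[\mathbf 1_{G_1}\int\Lambda_mf\Big]\ge m^{-1/2-o(1)}.$$

The two inequalities together show that each interval $J$ has posterior mass at least $\mu=(c/c')e^{-z^2-z/2}=m^{-o(1)}$. Under the posterior after $k$ answers, therefore,
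$$\operatorname{Cov}(Y,\mathbf 1\{y_1>0\})=\mathbb P[y_1<0]\,\mathbb E[y_1^+]+\mathbb P[y_1>0]\,\mathbb E[y_1^-]\ge\frac{\mu^2}{4\sqrt k},$$
where $y_1^\pm$ are the positive and negative parts.

The active label determines the sign of $y_1$ almost surely. By (3), on $G_1$ the score of state 1 is at least $m^{-1-o(1)}$ for all $1\le k\le m$. At $k=0$, it is a positive constant.

**Conclusion.** Fix $0<\theta'<\theta$ and take $m=\lfloor\delta^{-2\theta'}\rfloor$. For small $\delta$, these scores exceed (6). On $G_1\cap G_2$, state 2 cannot receive its $(n+1)$-th query until state 1 has received more than $m$, and no policy is PAC before then. The two events are independent, so
$$\mathbb EN\ge m\,\mathbb P[G_1]\,\mathbb P[G_2]\ge\delta^{-\theta'+o(1)}.$$
Letting $\theta'\uparrow\theta$ completes the proof. ∎

## B Theoretical analysis

We now return to arbitrary MDPs and priors. We first locate a possible failure, then show that it is informative, and finally bound the total information available about rare failures.

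**Lemma 4 (after Bajgar et al.).** *If $\pi_n$ is not PAC, there are $s$ and $b\ne\pi_n(s)$ with*
$$\mathbb P_n[\,b\text{ is optimal at }s\text{ and }\Delta(s,\pi_n(s),b)\ge\eta\,]>\frac{\delta}{SA}.$$

*Proof.* Lemma 1 of Bajgar et al. (2025) states that
$$(1-\gamma)R_r^\pi\le\max_s\big[V_r^*(s)-Q_r^*(s,\pi(s))\big]$$
for every reward and deterministic policy. Failure of $\pi_n$ therefore implies one of the at most $SA$ events in the statement. Apply the union bound. ∎

**Lemma 5 (separation without a middle bucket).** *Let $t>0$, $a=\pi_n(s)$, $b\ne a$, and $F=\{\Delta(s,a,b)\ge t\}$. The expert's action $Y$ at $s$ satisfies*
$$I_n(Y;\mathbf 1_F)\ge\frac{\lambda_t^2}{2A^4}\,\mathbb P_n[F].$$

*Proof.* Assume $\mathbb P_n[F]>0$. Put $f(Y)=e^{-\beta t}\mathbf 1\{Y=b\}-\mathbf 1\{Y=a\}$, so that $|f|\le1$ and
$$\mu(r):=\mathbb E[f(Y)\mid r]=\pi_r^E(a\mid s)\Big(e^{\beta(Q_r^*(s,b)-Q_r^*(s,a)-t)}-1\Big).$$
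Thus $\mu\ge0$ on $F$ and $\mu\le0$ on $F^c$.

If $a$ is optimal, then $F$ does not occur and $\pi^E_r(a\mid s)\ge1/A$, so $\mu\le-\lambda_t/A$. By the choice of apprentice, this has posterior probability at least $1/A$. Hence
$$\mathbb E_n[f\mid F]-\mathbb E_nf=\mathbb P_n[F^c]\,\mathbb E_n[\mu\mid F]-\mathbb E_n[\mu\mathbf 1_{F^c}]\ge\lambda_t/A^2.$$
Finally, $I_n(Y;\mathbf 1_F)\ge\mathbb P_n[F]\,\mathrm{KL}(P_{Y|F}\|P_Y)$, and Pinsker's inequality gives the claim. ∎

The entropy of the active labels can rise when the apprentice changes, so it cannot serve as a potential. We instead use the convolution of entropy with a multiple of cardinality, a standard operation on submodular functions (Lovász, 1983).

**Lemma 6 (information budget for rare labels).** *Let $X_1,\dots,X_M$ take values in $\{0,\dots,K\}$, and fix $u\in(0,1]$. For each $n$, let $J_n\subseteq\{1,\dots,M\}$ be determined by $\mathcal D_n$ and satisfy $\mathbb P_n[X_i\ne0]\le u$ for all $i\in J_n$. Then*
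$$\mathbb E\sum_{n\ge0}I_n(\tau_{n+1};X_{J_n})\le Mu\log\frac{eK}u.$$

*Proof.* Set $h=u\log(eK/u)$ and define
$$\Phi_n=\min_{J\subseteq\{1,\dots,M\}}\big\{H_n(X_J)+h\,(M-|J|)\big\}.$$
Taking $J=\varnothing$ shows that $0\le\Phi_n\le Mh$.

If $x=\mathbb P_n[X_i\ne0]\le u$, then $H_n(X_i)\le x\log(eK/x)\le h$. By subadditivity of entropy, adding such an index to $J$ cannot increase the objective. Some minimizer $J^*$ therefore contains $J_n$.

Using this $J^*$ as a candidate at time $n+1$ gives
$$\mathbb E_n\Phi_{n+1}\le\Phi_n-I_n(\tau_{n+1};X_{J^*})\le\Phi_n-I_n(\tau_{n+1};X_{J_n}).$$
Take expectations and sum over $n$. ∎

### B.1 Proof of Theorem 2

Since $t=\min C>0$, a label is nonzero exactly when its immediate regret is at least $t$. Put
$$u_n=\max_{s,b}\mathbb P_n[Z_{s,\pi_n(s),b}\ne0],\qquad c_t=\frac{\lambda_t^2}{2A^4}.$$
Lemma 4 and $t\le\eta$ give $u_n>\delta/(SA)$ for $n<N$. Lemma 5, data processing and the greedy choice give
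$$I_n(\tau_{n+1};Z^{\pi_n})\ge c_tu_n.$$

For each integer $0\le j<\log(SA/\delta)$, let $T_j$ be the set of $n<N$ with $e^{-j-1}<u_n\le e^{-j}$. These sets cover all steps before $N$. We apply Lemma 6 with $u=e^{-j}$, and with $J_n=\varnothing$ for $n\notin T_j$, in either of two ways.

- Take the $X_i$ to be the labels, of which there are at most $SA^2$. For $n\in T_j$, let $J_n$ index the active labels.
- Take the $X_i$ to be the indicators of the possible values of $Z$. For $n\in T_j$, let $J_n$ index the values in which some active label is nonzero. Each such value has posterior probability at most $u_n$.

In both cases, $X_{J_n}$ determines $Z^{\pi_n}$ for $n\in T_j$. Using the smaller family, we obtain
$$c_te^{-j-1}\,\mathbb E|T_j|\le Me^{-j}\log(Ke^{j+1}).$$
With $\Lambda=\log(eKSA/\delta)$, this gives $\mathbb E|T_j|\le eM\Lambda/c_t$. There are at most $\Lambda$ values of $j$, so $\mathbb EN\le2eMA^4\Lambda^2/\lambda_t^2$. The theorem follows since $2e<6$. ∎

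### B.2 Proof of the upper bounds in Theorem 1

The upper-left entry is Theorem 2. For the other two finite entries, telescoping $H_n(Z)$ gives
$$\mathbb E\sum_nI_n(\tau_{n+1};Z^{\pi_n})\le H(Z)\le SA^2\log(K+1).$$

**A cut $t\in(0,\eta]$.** The active labels determine the event $F$ of Lemma 5. By Lemmas 4 and 5, every query before $N$ gains at least $\delta\lambda_t^2/(2SA^5)$. Therefore
$$\mathbb EN\le\frac{2SA^5H(Z)}{\delta\lambda_t^2}.\tag{7}$$
This is the counting argument of Bajgar et al., now valid with or without a cut at zero.

**A cut at zero.** Take $s,b$ from Lemma 4 and let $a=\pi_n(s)$. The active labels determine $B=\{\Delta(s,a,b)>0\}$. Put $f(Y)=\mathbf 1\{Y=b\}-\mathbf 1\{Y=a\}$ and $\mu(r)=\mathbb E[f(Y)\mid r]$.

Then $\mu\ge0$ on $B$ and $\mu\le0$ on $B^c$. On the event of Lemma 4, $\mu\ge\lambda_\eta/A$. Since $\mathbb P_n[B^c]\ge1/A$,
$$\operatorname{Cov}_n(f(Y),\mathbf 1_B)=\mathbb P_n[B^c]\,\mathbb E_n[\mu\mathbf 1_B]-\mathbb P_n[B]\,\mathbb E_n[\mu\mathbf 1_{B^c}]\ge\frac{\lambda_\eta\delta}{SA^3}.$$
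By (3), every query before $N$ gains at least half the square of this quantity. Hence $\mathbb EN\le2S^2A^6H(Z)/(\lambda_\eta\delta)^2$. ∎

### B.3 Proof of the upper bound in Theorem 4

By Lemmas 4 and 5, every Reward-EIG query before $N$ gains at least $g=\delta\lambda_\eta^2/(2SA^5)$ information about $r$. For $T=\min\{N,n\}$, the chain rule gives $g\,\mathbb ET\le I(r;\mathcal D_T)$.

The posterior depends on $\mathcal D_T$ only through the $SA$ state-action counts, so this information is at most their joint entropy. Each count is a nonnegative integer with mean at most $L\,\mathbb ET$, and so has entropy at most $\log(e(1+L\,\mathbb ET))$. Thus
$$g\,\mathbb ET\le SA\log\big(e(1+L\,\mathbb ET)\big).$$
It follows that $\mathbb ET=O\big((SA/g)\log(SAL/g)\big)$, uniformly in $n$ and in the prior. Letting $n\to\infty$ completes the proof. ∎
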